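# Random Maximal Well-Connected Sets and the Limits of Their Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parking spots of a garage or warehouse should form a *well-connected set* (WCS): the remaining vertices are connected and reach every spot. Guo and Yu build a maximal WCS by adding admissible vertices one at a time, either at random or by a distance rule. We study how close this comes to the largest size $n_c$ on a connected graph with $n\ge3$ vertices. An arbitrary order guarantees the fraction $1/(2\Delta-2)$ of $n_c$ at maximum degree $\Delta\ge3$, and this fraction is best possible. The distance rule has no constant guarantee. The random rule attains at least $n_c/e$ in expectation on every graph, and the constant cannot be raised above $29/36$. Our main result is sharp. Among graphs with $n_c\ge(1-\varepsilon)n$, the worst-case expected fraction of vertices that the random rule leaves out is
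$$\Big(\frac14+o(1)\Big)\frac{(\ln\ln(1/\varepsilon))^2}{\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$

## I. Introduction

A facility that stores many vehicles or robots must divide its floor between parking spots and aisles. Guo and Yu [1] model the spots as a well-connected set and use such sets to make prioritized multi-robot path planning (MRPP) complete. The larger the set, the more robots the guarantee covers.

Their algorithm for large maps is easy to picture in a garage. Cars arrive one by one, and each takes a cell that keeps the aisles connected and every parked car accessible. The process stops when no such cell remains. One car in a good junction may force a long detour to stay open forever, so it is unclear how much capacity survives. The guarantee in [1] is $n$ divided by the length of a longest induced path. This can be a constant even when $n_c=n-1$.

In this paper, we bound the output in terms of $n_c$. Random choices always secure $n_c/e$ spots in expectation (Theorem III.2), whereas arbitrary choices can lose a factor linear in the degree (Theorem III.1). When the best layout spends at most an $\varepsilon$ fraction of the floor on aisles, we determine the worst-case expected aisle fraction of the random rule as $\varepsilon\to0$, including its leading constant (Theorem IV.1). It tends to zero, but very slowly.

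**Related work.** Well-connected sets come from well-formed infrastructures [2]. Apart from a degenerate case, they are the complements of connected dominating sets, so $n_c$ is the maximum number of leaves in a spanning tree [3]. Algorithms designed for that problem achieve ratio 2 [4], [5], and a recent preprint reports an improvement [6]. The complementary minimization problem has a logarithmic approximation [7]. We do not improve those ratios. Our subject is the random process of [1]. Related pruning heuristics appear in [8], but we know of no earlier constant-factor guarantee or sharp worst-case estimate for random pruning.

Several of our tools have precedents. Connecting a dominating set with two vertices per component goes back to Duchet and Meyniel [9]. Exchange bounds for greedy algorithms are treated by Mestre [10], and tracking an optimal extension under random choices resembles the analysis of Buchbinder et al. [11]. Random samples are completed to connected dominating sets in [12], [13] under a minimum-degree assumption, which we do not make. Proposition IV.1 adapts the minimal-fragment argument of Park and Pham [14], which builds on [15], to a greedy process.

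**Organization.** Section II fixes the definitions. Section III treats general graphs, and Section IV proves the sharp bound. Section V gives the consequence for MRPP, and Section VI concludes.

## II. Problem Formulation

### A. Well-Connected Set

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices and maximum degree $\Delta$. Connectivity and components of a vertex set refer to the subgraph it induces. We write $N(W)$ for the set of vertices outside $W$ with a neighbor in $W$, and $W+v$, $W-v$ for adding and removing a vertex. The set $W$ *dominates* the vertices of $W\cup N(W)$.

**Definition (Well-Connected Set).** A *backbone* is a connected set that dominates $V$. A set $M$ is a *WCS* if $V\setminus M$ is a backbone. The largest size of a WCS is $n_c$.

Supersets of backbones are backbones, so subsets of a WCS are WCSs.

The definition in [1] requires that $V\setminus M$ be connected and that any two members of $M$ be joined by a path avoiding the others. It also admits sets in which some member has no outside neighbor. Such a member is adjacent to all other members. Removing one member that has an outside neighbor (any member, if $M=V$) therefore gives a WCS in our sense, and the two values of $n_c$ differ by at most one. These exceptional sets are handled in [1] by a final check that its experiments omit. We omit it too.

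### B. Selection Rules

For a WCS $M$, let $F(M)$ be the set of $v\notin M$ for which $M+v$ is a WCS. Algorithm 1 of [1] starts with $M=\emptyset$ and adds a vertex of $F(M)$ until none is left. Two rules are tested there.

**Definition (Random and Greedy).** *Random* chooses uniformly from $F(M)$. *Greedy* chooses a vertex of $F(M)$ with the least sum of distances in $G$ to the vertices of $M$.

Random has an equivalent description. Give the vertices independent uniform times $t_v\in[0,1]$ and scan them in increasing order. Accept a vertex if the accepted set remains a WCS, and reject it otherwise. A rejected vertex never becomes admissible later, so each accepted vertex is uniform among those currently admissible. Let $M_\theta$ be the set accepted by time $\theta$. The output is $M_1$.

## III. Theoretic Study

We begin with the cost of repairing a damaged backbone.

**Proposition III.1.** *Let $D$ be a backbone. Suppose that $\emptyset\ne Q\subseteq D$ has $q$ components and leaves $u$ vertices undominated. Then $D$ contains a backbone of size at most $|Q|+u+2(q-1)$.*

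*Proof.* While $Q$ is not dominating, some $x\in D\cap N(Q)$ has an undominated neighbor. If part of $D$ is undominated, this follows from the connectivity of $D$. Otherwise it follows because $D$ is dominating. Adding $x$ creates no new component, so at most $u$ additions make $Q$ dominating.

Now assign each vertex of $D$ to a component of $Q$ that dominates it. If $Q$ is disconnected, some edge within $D$ joins vertices assigned to different components. Adding its ends reduces the number of components. Repeat until $Q$ is connected. ∎

Let $y(M)$ be the largest size of a WCS containing $M$. For $v\in F(M)$, put $\operatorname{loss}(v)=y(M)-y(M+v)$. A single choice can lose much, but the total over all choices is small.

**Proposition III.2.** *For every WCS $M$:*

1. *$\operatorname{loss}(v)\le2\Delta-3$ for each $v\in F(M)$;*
2. *$\sum_{v\in F(M)}\operatorname{loss}(v)\le|F(M)|+|M|$.*

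*Proof.* Let $M^*\supseteq M$ be a WCS of size $y=y(M)$. Take a spanning tree of $V\setminus M^*$ and attach each vertex of $M^*$ to it, obtaining a spanning tree $T$ of $G$. The leaves of $T$ form a WCS containing $M^*$, so they are exactly $M^*$. Every vertex of $M^*\setminus M$ lies in $F(M)$ and has loss zero.

Root $T$ at a non-leaf. Call a vertex *heavy* if its subtree contains at least two leaves, and *light* otherwise. The subtree of a light vertex is a path. Let $a(v)$ and $b(v)$ count the heavy and light children of $v$. We claim that
$$\operatorname{loss}(v)\le2a(v)+b(v)-1\qquad\text{for }v\in F(M)\setminus M^*.\tag{1}$$

Let $U$ consist of the non-leaves in the subtrees of the light children of $v$, and let $Q=V\setminus(M^*\cup U\cup\{v\})$. If $Q$ is empty, then $v$ is the root, $a(v)=0$ and $b(v)=y$, so (1) is trivial. Otherwise $Q$ has at most $a(v)+1$ components, and at most $a(v)$ if $v$ is the root. It dominates $v$ through the parent or a heavy child. Only the $|U|+b(v)$ vertices in the subtrees of the light children can be undominated. By Proposition III.1, the backbone $V\setminus(M+v)$ contains a backbone of size at most
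$$(n-y-1-|U|)+(|U|+b(v))+2a(v).$$
This proves (1), with a further saving of 2 when $v$ is the root and $a(v)\ge1$.

For part 1, a non-root has $a(v)+b(v)\le\Delta-1$. A root with $a(v)\ge1$ is covered by the saving. A root with $a(v)=0$ has loss at most $\Delta-1\le2\Delta-3$.

For part 2, light vertices have loss zero by (1). If there are $h$ heavy vertices, their values of $a$ sum to $h-1$ and their values of $b$ sum to $y$. Thus
$$\sum_{v\text{ heavy}}\big(2a(v)+b(v)-2\big)=y-2,$$
and every term is nonnegative. The total loss is therefore at most $|F(M)\setminus M^*|+y-2=|F(M)|+|M|-2$. ∎

The first part settles the worst case over all selection rules.

**Theorem III.1 (Arbitrary Order).** *Every maximal WCS has size at least $n_c/(2\Delta-2)$. For each $\Delta\ge3$, the factor is best possible.*

*Proof.* Add the vertices of a maximal WCS $M$ one at a time. The value of $y$ falls from $n_c$ to $|M|$, so $n_c-|M|\le(2\Delta-3)|M|$.

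For tightness, divide a path into blocks of four vertices, numbered $0,\dots,m(\Delta-1)$. For $1\le i\le m$, add a vertex adjacent to one middle vertex in each of the blocks $(i-1)(\Delta-1),\dots,i(\Delta-1)$. Two added vertices that share a block use different middle vertices, so the maximum degree is $\Delta$. The added vertices and the two ends of the path form a maximal WCS of size $m+2$. The first and last vertices of all blocks form a WCS of size $2m(\Delta-1)+2$. Let $m\to\infty$. ∎

Greedy can also fail badly.

**Proposition III.3.** *On the wheel with $n\ge6$ vertices, $n_c=n-1$, but Greedy returns at most three vertices however ties are broken.*

*Proof.* The rim is a WCS. A WCS containing the center has at most two rim vertices, because a connected part of the rim must dominate them. If Greedy's first two choices avoid the center, they are adjacent rim vertices. The center is then the only admissible vertex with distance sum two, so it is chosen next. ∎

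We now show that random choices remove the dependence on the degree.

**Theorem III.2 (Random Order).** *On every connected graph with $n\ge3$, Random satisfies $\mathbb E|M_1|\ge n_c/e$. The constant $1/e$ cannot be replaced by one above $29/36$, even on planar graphs of maximum degree four.*

*Proof.* For the current set $M$, write $k=|M|$, $y=y(M)$ and $x=k/y$. Define
$$\Phi(M)=y\,e^{x-1}.$$
Initially $\Phi=n_c/e$. At termination $y=k$, so $\Phi=|M_1|$. It suffices to show that no step decreases $\Phi$ in expectation.

Suppose $F(M)\neq\emptyset$, choose $v$ uniformly from it, and let $y'=y(M+v)$. Since $|F(M)|\ge y-k\ge1$, Proposition III.2 gives
$$\mathbb E\,y'\ge y-1-\frac{k}{y-k}=y-\frac1{1-x}.$$
The inequality $e^s\ge e^x(1+s-x)$ at $s=(k+1)/y'$ gives
$$\Phi(M+v)\ge e^{x-1}\big((1-x)y'+k+1\big).$$
Hence $\mathbb E\,\Phi(M+v)\ge e^{x-1}\big((1-x)y+k\big)=\Phi(M)$.

For the second claim, take a path $s,u_1,u_2,a,u_3,u_4,s'$ and a vertex $b$ adjacent to $s,a,s'$. Chain $m$ copies by identifying each $s'$ with the next $s$, and attach a pendant vertex at each end of the chain. All copies of $s$ and $s'$ are cut vertices, so they belong to every backbone. The constraints on different copies are thus independent. Within one copy, the maximal choices are
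$$\{b\},\qquad\{a,u_2,u_3\},\qquad\{u_1,u_2,u_3,u_4\}.$$
The first occurs when $b$ is the earliest of the six vertices. Otherwise, the second occurs when $a$ precedes $u_1$ and $u_4$. A copy therefore contributes $\frac16+\frac56\cdot\frac{11}3=\frac{29}9$ in expectation. Thus $\mathbb E|M_1|=29m/9+2$, while $n_c=4m+2$. ∎

## IV. Sharp Bounds for High-Capacity Graphs

We turn to graphs in which almost every vertex can be a parking spot. Put
$$L=\ln(1/\varepsilon),\qquad\ell=\ln L.$$
All asymptotics refer to $\varepsilon\to0$ and are uniform in the graph.

**Theorem IV.1 (Sharp Aisle Fraction).**

1. *For every sufficiently small $\varepsilon$, there is a connected graph with $n_c\ge(1-\varepsilon)n$ on which, with probability $1-o(1)$,*
$$n-|M_1|\ge\Big(\frac14-o(1)\Big)\frac{\ell^2}{L}\,n.$$
2. *On every connected graph with $n_c\ge(1-\varepsilon)n$,*
$$n-\mathbb E|M_1|\le\Big(\frac14+o(1)\Big)\frac{\ell^2}{L}\,n.$$

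Part 1 also applies to the best of any fixed number of runs, such as the 50 used in [1].

### A. A Family of Hard Graphs

*Proof of part 1.* Fix $0<p<1/4$ and set
$$s=\Big\lceil\frac{(2+p)L}{p\ell}\Big\rceil,\qquad c=\lceil1/\varepsilon\rceil,\qquad\theta=s^{-1/2},\qquad\kappa=(1-p/4)ps.$$
Then $s=o(L)$ and $\ln s=(1-o(1))\ell$.

Let $H$ be a random graph on $\{1,\dots,s\}$ with independent edges of probability $p$. Form $G$ from $c$ disjoint copies of $H$ and a clique of *hubs* $z_1,\dots,z_s$, joining $z_i$ to every copy of vertex $i$. Then $n=(c+1)s$, and the hubs form a backbone of size at most $\varepsilon n$. Call a vertex *early* if its time is at most $\theta$, and *late* otherwise. Let $I=\{i:z_i\text{ is early}\}$.

The following four events have probability $1-o(1)$ over $H$ and the times.

(a) *Deleting any set of at most $\kappa$ vertices from $H$ leaves a backbone of $H$.* By the Chernoff bound, all degrees are at least $(1-p/8)ps$. Every vertex then retains at least $p^2s/8$ neighbors. Any two disjoint sets of at least that size are joined by an edge, except with probability $4^s(1-p)^{\Omega(s^2)}$. So only one component remains.

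(b) *Every copy has at most $\kappa$ early vertices.* The failure probability is at most
$$c\,2^s\theta^\kappa\le\exp\Big(L-(1-p/4)(1+p/2)L+o(L)\Big)=o(1).$$

(c) *$\sqrt s/2\le|I|\le2\sqrt s$.* This is again the Chernoff bound.

(d) *No set of $k=\big\lfloor(\tfrac12-p)\ln s\,/\ln\tfrac1{1-p}\big\rfloor$ vertices dominates $I$ in $H$.* The set $I$ is independent of $H$, and $(1-p)^k\ge s^{p-1/2}$. Given (c), a union bound shows that the failure probability is at most
$$s^k\exp\big(-s^{p-1/2}(\sqrt s/2-k)\big)=o(1).$$

Fix an $H$ for which all four events hold with probability $1-o(1)$ over the times, and suppose they hold. The late vertices of each copy are connected and dominate that copy. There are at least $s-\kappa>|I|$ of them, so one is adjacent to a late hub. As the hubs form a clique, the late vertices form a backbone of $G$. Random therefore accepts every early vertex.

In particular, the final backbone contains no $z_i$ with $i\in I$. It must dominate each copy of $I$ from inside that copy, which takes more than $k$ vertices. Hence
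$$\frac{n-|M_1|}{n}\ge\frac{ck}{(c+1)s}=\left(\frac{(\frac12-p)\,p}{(2+p)\ln\frac1{1-p}}-o(1)\right)\frac{\ell^2}{L}.$$
The constant tends to $1/4$ as $p\to0$. Letting $p$ tend to zero sufficiently slowly proves part 1. ∎

### B. Counting Fragments

The upper bound rests on the fact that a vertex on which many small constraints depend is soon forced to remain an aisle. The next proposition makes this precise.

Call a set a *blocker* if it is not a WCS. Every backbone meets every blocker.

**Definition (Fragment).** Fix $z\in V$, $0<\theta<1$ and $r\ge1$. If $t_z>\theta$, a *$(z,\theta,r)$-fragment* is a set $A=S\setminus(M_\theta+z)$ such that $S$ is a blocker containing $z$, $|S|\le r$, and $M_\theta\cup A$ is a WCS. If $t_z\le\theta$, there are no fragments.

**Proposition IV.1.** *The expected number of inclusion-minimal $(z,\theta,r)$-fragments is at most $\theta^{-r}$.*

*Proof.* Fix an ordering of the blockers of size at most $r$ that contain $z$. For a time vector $t$, let $S(t)$ be the first one contained in $M_\theta(t)+z$, if there is one.

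Fix a set $A$, and let $\mathcal E_A$ be the event that $A$ is a minimal fragment. On $\mathcal E_A$, every $a\in A$ has $t_a>\theta$. Otherwise $a$ would have been rejected, although $M_\theta+a$ is a WCS. Define $t'$ by
$$t'_a=\theta\,\frac{t_a-\theta}{1-\theta}\qquad(a\in A),$$
leaving the other times unchanged.

Induction along the new order shows that $M_\theta(t')=M_\theta(t)\cup A$. Each vertex of $M_\theta(t)\cup A$ is accepted, because the accepted set stays inside this WCS. Every other vertex scanned by time $\theta$ was rejected under $t$. It now faces a superset of the set it faced then, so it is rejected again.

The blocker defining $A$ shows that $S(t')$ exists. The set $S(t')\setminus(M_\theta(t)+z)$ is contained in $A$, so it is a fragment under $t$. By minimality it equals $A$. Thus $A\subseteq S(t')$.

The map $t\mapsto t'$ is injective and multiplies volume by $(\theta/(1-\theta))^{|A|}$. Therefore
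$$\sum_A\Pr(\mathcal E_A)\le\sum_A\Big(\frac{1-\theta}{\theta}\Big)^{|A|}\Pr\big(S(t)\text{ exists and contains }A\big)\le\Big(1+\frac{1-\theta}\theta\Big)^r=\theta^{-r}.\qquad∎$$

### C. The Matching Upper Bound

Fix $\beta>1/4$ and an integer $J\ge2$ large enough that
$$2\sqrt{\beta(J-1)/J}\ge1+1/J.\tag{2}$$
Put $\delta=\beta\ell^2/L$. We stop the process at time $1-\delta$ and write
$$D=V\setminus M_{1-\delta},\qquad R=\{v:t_v>1-\delta\}.$$
Thus $D$ is a backbone, $R\subseteq D$ is the unscanned set, and $D\setminus R$ is the set rejected so far. We will show that $\mathbb E|D\setminus R|=o(\delta n)$. Outcomes with $|D|=1$ contribute at most $1\le\varepsilon n$. We may therefore assume $|D|\ge2$, so that every vertex has a neighbor in $D$.

Fix in advance a backbone $Z$ with $2\le|Z|\le2\varepsilon n$, and call its vertices *hubs*. For each vertex $w$, fix a neighbor $z(w)\in Z$. For $1\le i\le J$, put
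$$\theta_i=L^{-i/J},\qquad r_i=\frac{(J-1)L}{i\ell},\qquad Z_i=\{z\in Z:t_z>\theta_i\}.$$
Then $Z_1\subseteq\dots\subseteq Z_J$ and $\theta_i^{-r_i}=\varepsilon^{-1+1/J}$. For small $\varepsilon$, all $\theta_i$ are below $1-\delta$.

**Definition (Tame Piece).** A *piece* is a component of $R$ or a single vertex outside $R$. The *level* of a piece $W$ is the least $i$ for which $N(W)$ meets $Z_i$, if there is one. The piece is *tame* if it has a level $i$ and $|N(W)|\le r_i$.

We collect the exceptions in a set $Y\subseteq D$. First let $Y_0$ contain:

- (Y1) every hub in $D$, and one neighbor in $D$ of every hub;
- (Y2) one vertex of $A\cap D$ for every $i$, every $z\in Z_i\setminus D$, and every minimal $(z,\theta_i,r_i)$-fragment $A$;
- (Y3) one neighbor in $D$ of every $w\notin R$ that is not tame and has no neighbor in $R$.

The vertex in (Y2) exists because $D$ meets the blocker defining $A$ but avoids $M_{\theta_i}+z$. Let $Y$ be the union of $Y_0$ and all components of $R$ that are not tame. Let $q$ be the number of components of $Y$.

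**Proposition IV.2.** *Both $\mathbb E|Y_0|$ and $\mathbb E\,q$ are $o(\delta n)$.*

*Proof.* Rule (Y1) contributes at most $4\varepsilon n$ vertices. By Proposition IV.1, rule (Y2) contributes at most $2J\varepsilon^{1/J}n$ in expectation.

For (Y3), set $r_0=\infty$, $r_{J+1}=0$ and $\theta_0=1$. Let $w$ have degree $d$ with $r_{i+1}<d\le r_i$. If $w$ is not tame, then $t_{z(w)}\le\theta_i$. So $w$ contributes with probability at most
$$\theta_i(1-\delta)^{d-1}\le2\theta_ie^{-\delta r_{i+1}}.$$
This equals $2/L$ for $i=J$. For $i<J$ it equals $2L^{-\alpha}$, where
$$\alpha=\frac{i+1}J+\frac{\beta(J-1)}{i+1}-\frac1J\ge1$$
by the arithmetic–geometric mean inequality and (2). Thus (Y3) contributes at most $2n/L=o(\delta n)$ in expectation.

It remains to count the components of $R$ that are not tame. Put $K=\ell^{1/3}$ and consider three cases.

- At most $|R|/K$ components have more than $K$ vertices.
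- Suppose a component has at most $K$ vertices, one of which has degree at least $2K/\delta$. That vertex lies in $R$ and has fewer than $K$ neighbors in $R$. By Chebyshev's inequality, the expected number of such vertices is at most $2\delta n/K$.
- Every other component $W$ has $|N(W)|\le2K^2/\delta\le r_J$ for small $\varepsilon$. If $W$ is not tame, it has no neighbor in $Z_J$. It then contains a hub or a vertex $w$ with $t_{z(w)}\le1/L$. The expected number of these components is at most $2\varepsilon n+n/L$.

Each case contributes $o(\delta n)$ in expectation, and $q$ is at most $|Y_0|$ plus their total. ∎

The rest of the argument is deterministic. It bounds the number of rejected vertices outside $Y$ by a constant multiple of $q$.

**Definition (Enclosed Piece).** A set $B\subseteq D\setminus Y$ *encloses* a piece $W$ if $W$ is disjoint from $D\setminus B$ and $N(W)\cap D\subseteq B\setminus R$.

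Every enclosed piece is tame. A component of $R$ that is enclosed avoids $Y$, and an enclosed vertex outside $R$ has no neighbor in $R\cup Y$, so (Y3) did not apply to it. If $B$ encloses some piece, define the *level of $B$* as the largest level of a piece it encloses.

We will repeatedly use the following observation for $B\subseteq D\setminus Y$:
$$\text{if }\emptyset\ne P\subseteq B\text{ and }N(P)\cap D\subseteq B\setminus R,\text{ then }P\text{ contains a piece enclosed by }B.\tag{3}$$
Indeed, if $P$ meets $R$, it contains an entire component of $R$, and that component is enclosed. Otherwise every vertex of $P$ is enclosed.

**Proposition IV.3.** *Suppose $B\subseteq D\setminus Y$ encloses a piece and has level $j$. Then $(D\setminus B)+h$ is disconnected for every $h\in Z_j$. In particular, $D\setminus B$ is disconnected.*

*Proof.* Suppose $(D\setminus B)+h$ is connected. Among the enclosed pieces of level $j$, choose $W$ minimizing $|N(W)\cap Z_j|$. Choose $z\in N(W)\cap Z_j$, taking $z=h$ if possible. Put
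$$X=N(W)\cap D,\qquad Z'=Z_j\setminus(N(W)-z),\qquad Q=(D\setminus X)\cup Z'.$$
Then $h\in Z'$ and $X\subseteq B\setminus R$. Also $z\notin D$, since hubs in $D$ belong to $Y$.

Every enclosed piece has a neighbor in $Z'$. A piece of level below $j$ has a neighbor in $Z_{j-1}$, which is disjoint from $N(W)$. A piece of level $j$ has at least $|N(W)\cap Z_j|$ neighbors in $Z_j$, and fewer than that many hubs were removed to form $Z'$.

We claim that $Q$ is a backbone. Its subset $(D\setminus B)\cup Z'$ is connected, because $h\in Z'$ and every hub has a neighbor in $Y\subseteq D\setminus B$. A component of $D\setminus X$ that avoids $D\setminus B$ contains an enclosed piece by (3), so it has a neighbor in $Z'$. Thus $Q$ is connected. If $w\notin Q$ has no neighbor in $D\setminus X$, then $\{w\}$ is an enclosed piece and has a neighbor in $Z'$. Thus $Q$ is dominating.

Since $Q$ avoids $M_{\theta_j}\cup(N(W)-z)$, the latter set is a WCS. On the other hand, $N(W)$ is a blocker, because it separates $W$ from the nonempty set $Y$. As $W$ is tame, $|N(W)|\le r_j$. So $N(W)\setminus(M_{\theta_j}+z)$ is a $(z,\theta_j,r_j)$-fragment. It contains a minimal fragment and hence, by (Y2), a vertex of $Y$. This contradicts $N(W)\cap D\subseteq B$.

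The last assertion follows because $Z_j$ is nonempty and each of its vertices has a neighbor in $Y$. ∎

**Proposition IV.4.** *The set $C=D\setminus(R\cup Y)$ has at most $(12J+5)q$ vertices.*

*Proof.* We first show that each $x\in C$ separates two vertices of $Y$ within $D$. Otherwise, one component $D'$ of $D-x$ contains $Y$. Put $B=D\setminus D'$.

If $B\ne\{x\}$, another component of $D-x$ contains a piece enclosed by $B$, by (3). If $B=\{x\}$, then $D-x$ is connected. It is not a backbone, since $x$ was rejected, so it leaves some vertex undominated. That vertex is a piece enclosed by $B$. In both cases $D\setminus B=D'$ is connected, contradicting Proposition IV.3.

Extend spanning trees of the components of $Y$ to a spanning tree of $D$, and repeatedly delete leaves outside $Y$. The resulting tree $\Gamma$ contains $Y$, and hence contains $C$. Contract each component of $Y$ to a marked node. All leaves are marked, so at most $q$ unmarked nodes have degree three or more. The unmarked nodes of degree two form at most $2q$ paths. It suffices to show that each of these paths contains at most $6J+2$ vertices of $C$.

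Suppose one contains $6J+3$ such vertices. Group them from left to right into triples $(a_i,x_i,b_i)$, for $1\le i\le2J+1$. For each such vertex $v$, the left and right subtrees of $\Gamma-v$ together contain $Y$. As $v$ separates $Y$, they lie in different components of $D-v$, which we call $D^-(v)$ and $D^+(v)$. The division of $Y$ into left and right is the same for all these $v$. Put
$$B_i=D\setminus\big(D^-(a_i)\cup D^+(b_i)\big).$$
This set avoids $Y$ and contains $a_i,x_i,b_i$. The nonempty set $P_i=B_i\setminus\{a_i,b_i\}$ satisfies $N(P_i)\cap D\subseteq\{a_i,b_i\}$. By (3), $B_i$ encloses a piece $W_i\subseteq B_i$.

Three of these sets, say $B_f,B_g,B_k$ with $f<g<k$, have the same level $j$. The piece $W_g$ has a neighbor $h\in Z_j$, and $h$ has a neighbor in $Y$. By symmetry between $f$ and $k$, assume that this neighbor is on the left, so it lies in $D^-(a_f)$.

The set $D\setminus D^-(a_g)$ is connected, contains $a_g$ and $W_g$, and avoids $b_f$. It therefore lies in $D^+(b_f)$. Hence $h$ has neighbors in both $D^-(a_f)$ and $D^+(b_f)$. This makes $(D\setminus B_f)+h$ connected, contradicting Proposition IV.3. ∎

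*Proof of Theorem IV.1, part 2.* We have $V\setminus M_1\subseteq D=R\cup Y_0\cup C$. By Propositions IV.2 and IV.4,
$$n-\mathbb E|M_1|\le\delta n+o(\delta n)=(\beta+o(1))\frac{\ell^2}{L}\,n.$$
This holds for every fixed $\beta>1/4$. ∎

## V. Applications in Multi-Robot Navigation

Given a WCS $M$, the planner UNPP of [1, Sec. V] solves every MRPP instance with at most $|M|/2$ robots, under every priority order. The result is stated there for a largest WCS, but its proof applies to any WCS. Computing a largest WCS is NP-hard. Our bounds show how much of the guarantee remains when Random supplies the layout.

**Proposition V.1.** *On every connected graph with $n\ge3$, the best of 50 independent runs of Random makes UNPP complete for up to $n_c/6$ robots, with probability greater than $0.9$. If $n_c\ge(1-\varepsilon)n$ and $\varepsilon\to0$, one run makes it complete for up to $(1/2-o(1))n_c$ robots, with probability $1-o(1)$.*

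*Proof.* Let $\pi=\Pr(|M_1|\ge n_c/3)$. Theorem III.2 gives $1/e\le\pi+(1-\pi)/3$, so $\pi>0.05$. All 50 runs fall short with probability less than $0.95^{50}<0.1$. The second claim follows from Theorem IV.1 and Markov's inequality. ∎

## VI. Conclusions

The selection rule determines the quality of a maximal well-connected set. Arbitrary choices can lose a factor approaching $2\Delta-2$, and the distance rule can lose a factor linear in $n$. Random choices lose at most a factor $e$ in expectation. On graphs whose optimal aisle fraction is at most $\varepsilon$, the worst expected aisle fraction of Random is asymptotic to $(\ln\ln(1/\varepsilon))^2/(4\ln(1/\varepsilon))$, so no better analysis of this rule is possible to leading order.

We have not determined the best constant for Random over all graphs, which lies between $1/e$ and $29/36$. Its limiting density on square grids, where the high-capacity theorem does not apply, is also left open.
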